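# The weight of fast matrix multiplication schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight of a matrix multiplication scheme is the number of terms that appear when all its products are expanded. The classical scheme for $n\times n$-matrices has $n^3$ multiplications and weight $n^3$. In this article, we determine how much weight it costs to reduce the number of multiplications by a factor $\lambda\ge2$. If $n$ is sufficiently large compared to $\lambda$, the smallest possible weight is $\Theta(\lambda(\log\lambda)^4n^3)$, with absolute implied constants. The lower bound holds for every $n$ and over every field. The upper bound is attained by new schemes with coefficients in $\{-1,0,1\}$.

## 1. Introduction

The classical algorithm for multiplying two $n\times n$-matrices computes $n^3$ products, each of which appears in the result. Strassen (1969) showed that multiplications can be saved by multiplying sums of entries and arranging for the unwanted terms to cancel. Much is now known about how many can be saved. Over the complex numbers, $n^{9/4+o(1)}$ multiplications suffice (OpenAI, 2026). For $n=3$, the 23 multiplications of Laderman (1976) are optimal over $\mathbb Z_2$ and over $\mathbb Z$ (Tomar et al., 2026).

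Less is known about how much cancellation the savings require. Heule, Kauers and Seidl (2019a) measure it by the *weight* of a scheme, the number of nonzero terms $\alpha\beta\gamma$ on the left hand sides of all its Brent equations. Their search favors schemes of small weight, and they use symmetries to lower the weight further. The weights they report for $n=3$ and 23 multiplications range from 163 to 299. The weight should not be confused with the number of nonzero coefficients, which Tomar et al. (2026) minimize under the same name. Each multiplication contributes the sum of the sizes of its three linear forms to that number, but it contributes their product to the weight.

We ask how far the weight can be lowered for larger matrices. Say that a scheme has *speed-up* $\lambda$ if it uses at most $n^3/\lambda$ multiplications. We are not aware of an earlier study of the trade-off between speed-up and weight, but some bounds can be read off from the literature. Strassen's scheme has weight 32, and using it recursively gives weight about $\lambda^{10.4}n^3$. Recursion with a $3\times3$ scheme of weight 163 gives about $\lambda^{11.2}n^3$.

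Trilinear aggregation does better. Pan's identity (see Pan, 2018, Sect. 9) computes two matrix products with $n^3+3n^2$ multiplications and weight $14n^3$, so recursion brings the exponent of $\lambda$ close to $\log_27$. One can also aggregate $p$ products at once (Solomonik and Bläser, 2026). The speed-up is then at most $p$, and each aggregate has weight $p^3$ while replacing $p$ classical multiplications, so the weight is at least $\lambda^2n^3$. In the other direction, the inequality of Loomis and Whitney (1949), familiar from communication bounds for matrix multiplication (Irony et al., 2004), shows that the weight is at least $\lambda n^3$.

It turns out that the exponent of $\lambda$ in this lower bound is right, and that exactly four logarithmic factors are missing. All logarithms are to base 2.

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds for every real $\lambda\ge2$.*

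*(a) Over every field and for every $n$, every scheme for $n\times n$-matrices with at most $n^3/\lambda$ multiplications has weight at least $10^{-12}\lambda(\log\lambda)^4n^3$.*

*(b) If $\log n\ge\kappa(\log\lambda)^3$, there is a scheme for $n\times n$-matrices with coefficients in $\{-1,0,1\}$, at most $n^3/\lambda$ multiplications, and weight at most $\kappa\lambda(\log\lambda)^4n^3$.*

With slightly more weight, the speed-up can be a power of $n$.

**Theorem 2.** *For every $\varepsilon>0$ there are $\delta>0$ and $\kappa_\varepsilon$ such that whenever $2\le\lambda\le n^\delta$, there is a scheme for $n\times n$-matrices with coefficients in $\{-1,0,1\}$, at most $n^3/\lambda$ multiplications, and weight at most $\kappa_\varepsilon\lambda^{1+\varepsilon}n^3$.*

For the upper bounds, we twist matrix multiplication twice and obtain a form for which aggregation is much lighter than usual (Sect. 3). We then undo the twists with a telescoping sum (Sect. 4). For the lower bound, we show that certain special summands, which we call flat, can save at most a constant factor (Sect. 5). We estimate how many flat summands are needed to imitate an arbitrary one (Sect. 6) and apply this estimate to random submatrices (Sect. 7). Both halves involve all dyadic shapes of a box of fixed volume. This idea comes from the sparse grids of Smolyak (1963) and the discrepancy bound of Roth (1954).

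## 2. Terms and Weights

For finite index sets $I,J,K$, matrix multiplication is the trilinear form
$$T=\sum_{i\in I,\ j\in J,\ k\in K}a_{i,j}\,b_{j,k}\,c_{k,i}.$$
A *summand* is a product $S=ABC$ of a linear form $A$ in the $a$'s, a linear form $B$ in the $b$'s, and a linear form $C$ in the $c$'s. A *scheme* with $r$ multiplications expresses $T$ as a sum of $r$ nonzero summands.

We write $|A|$ for the number of variables occurring in $A$, and $A_{i*}$ and $A_{*j}$ for the parts of $A$ in row $i$ and in column $j$. The same notation applies to $B$ and $C$. The weight of a summand is $w(S)=|A||B||C|$, and the weight $W$ of a scheme is the sum of the weights of its summands. For example, Strassen's scheme has one summand of weight 8 and six of weight 4.

A term $a_{i,j}b_{j',k}c_{k',i'}$ is called *$I$-matched* if $i=i'$, *$J$-matched* if $j=j'$, and *$K$-matched* if $k=k'$. As in Heule et al. (2019b), its *type* is the number of these conditions that hold. The Brent equations say that in the sum of all summands, the terms of type 3 have coefficient 1 and all other terms cancel. The setting is invariant under the cyclic shift $a\to b\to c\to a$, $I\to J\to K\to I$.

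The number of type 3 terms in a summand $S$ is the trace of a product of three 0/1-matrices with $|A|$, $|B|$ and $|C|$ ones. This trace is at most the product of their Frobenius norms, so
$$S\text{ contains at most }\sqrt{w(S)}\text{ terms of type 3.}\tag{1}$$
This is the Loomis–Whitney inequality. Together with Cauchy–Schwarz, it shows that every scheme for $n\times n$-matrices satisfies
$$n^3\le\sum_S\sqrt{w(S)}\le\sqrt{rW}.\tag{2}$$

## 3. Twisting the Product

In this section and the next, we work over $\mathbb Z$, and $I=J=K$. For an index set of size $q$, we say that a trilinear form has *cost $\gamma$ at level $h$* if it is a sum of at most $\gamma2^{-h}q^3$ summands which have coefficients in $\{-1,0,1\}$ and total weight at most $\gamma2^hq^3$. For example, every sum of $q^3$ monomials has cost 1 at level 0. Our goal is to give $T$ a small cost at a high level.

When forms are added or subtracted, their costs at a given level add up. We also use the Kronecker product $P\boxtimes Q$ of forms with index sets $X$ and $Y$. It has index set $X\times Y$ and is defined by pairing corresponding indices of two terms and extending bilinearly. The Kronecker product of two summands is a summand, and its weight is the product of their weights. Hence under $\boxtimes$, costs multiply and levels add. We write $P^m$ for the $m$th Kronecker power of $P$.

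Fix an integer $L\ge1$, and let $X=\mathbb Z_2^{8L+1}$, with coordinates numbered $0,\dots,8L$. For $i,j,k\in X$, set
$$v(i,j)=(1,i_1j_1,\dots,i_{8L}j_{8L}),\qquad u(k)=(1,k_1,\dots,k_{8L}).$$
The coordinate 0 ensures that these vectors are nonzero. Consider the forms
$$\begin{aligned}
P_0&=\sum_{i,j,k\in X}a_{i,j}\;b_{j,k}\;c_{k,i},\\
P_1&=\sum_{i,j,k\in X}a_{i,j}\;b_{j,k}\;c_{k+v(i,j),\,i},\\
P_2&=\sum_{i,j,k\in X}a_{i+u(k),\,j}\;b_{j,k}\;c_{k+v(i,j),\,i}.
\end{aligned}$$
The first is matrix multiplication. Each of the other two is close to its predecessor in the following sense.

**Lemma 3.** *The forms $P_0^L+P_1^L$ and $P_1+P_2$ have cost 1 at level 1.*

*Proof.* The powers $P_0^L$ and $P_1^L$ are given by the formulas above with $X^L$ in place of $X$ and with $v$ applied to each of the $L$ components. Fix $i,j\in X^L$ and put $v=v(i,j)\neq0$. The indices $k$ split into pairs $\{k,k+v\}$, and such a pair contributes
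$$a_{i,j}\,(b_{j,k}+b_{j,k+v})\,(c_{k,i}+c_{k+v,i})$$
to $P_0^L+P_1^L$.

For $P_1+P_2$, fix $j,k\in X$ and put $u=u(k)\ne0$. The pair $\{i,i+u\}$ contributes
$$(a_{i,j}+a_{i+u,j})\,b_{j,k}\,(c_{k+v(i,j),\,i}+c_{k+v(i+u,j),\,i+u}).$$
In both cases, there is one summand of weight 4 for every two triples $(i,j,k)$. ∎

To the form $P_2$ we can apply Pan's technique of aggregating terms and collecting the unwanted ones. The purpose of the twists is that only two of the three factors of an aggregate need to be sums.

**Lemma 4.** *The form $P_2$ has cost 2 at every level $h\in\{1,\dots,L\}$.*

*Proof.* We need a subspace $H\subseteq\{0\}\times\mathbb Z_2^{8L}$ of dimension $h$ whose nonzero elements have at least $2L$ nonzero coordinates. It exists by the Gilbert–Varshamov argument. The number of vectors in $\mathbb Z_2^{8L}$ with fewer than $2L$ nonzero coordinates is at most $3^{2L}(4/3)^{8L}<2^{7L}$. So for every subspace of dimension less than $L$, some vector has Hamming distance at least $2L$ from the whole subspace, and we can adjoin it.

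Let $q=|X|$. Substituting $k+v(i,j)$ for $k$ gives
$$P_2=\sum_{i,j,k\in X}a_{x_j,\,j}\;b_{j,\,y_j}\;c_{k,i},\qquad\text{where } y_j=k+v(i,j),\quad x_j=i+u(y_j).$$
Here $x_j$ and $y_j$ also depend on $i$ and $k$. For every pair $(i,k)$ and every coset $G$ of $H$ in $X$, form the summand
$$\Bigl(\sum_{j\in G}a_{x_j,\,j}\Bigr)\Bigl(\sum_{j'\in G}b_{j',\,y_{j'}}\Bigr)\,c_{k,i}.$$
These are $2^{-h}q^3$ summands of total weight $2^hq^3$. Their terms with $j=j'$ add up to $P_2$. It remains to subtract the terms with $j\neq j'$.

For a coordinate $t\ge1$, we have
$$(x_j)_t=k_t+i_t(1+j_t),\qquad (y_{j'})_t=k_t+i_tj'_t.$$
These values agree whenever $j_t\ne j'_t$. For distinct $j,j'\in G$, there are at least $2L$ such coordinates.

Now count the products $a_{x,j}b_{j',y}$ that occur in unwanted terms. There are $q$ choices for $j$, at most $2^h$ for $j'$, $q$ for $x$, and then at most $2^{-2L}q$ for $y$. This makes at most $2^{h-2L}q^3\le2^{-h}q^3$ products.

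For each of them, we subtract all the unwanted terms containing it by means of one summand $-a_{x,j}b_{j',y}\sum c_{k,i}$. Since $j$ determines $G$, no $c_{k,i}$ occurs twice in this sum. The total weight of these summands is the number of unwanted terms, which is less than $2^hq^3$. ∎

## 4. Assembling the Schemes

Let $P$ and $Q$ be forms with the same index set, and let $M=P+Q$. Then
$$P^h=M^h-\sum_{t=0}^{h-1}M^t\boxtimes Q\boxtimes P^{h-1-t},\tag{3}$$
where zeroth powers are omitted. Indeed, the $t$th term of the sum equals $M^{t+1}\boxtimes P^{h-1-t}-M^t\boxtimes P^{h-t}$, so the sum telescopes.

Suppose that $P$ has cost 1 at level 0, that $M$ has cost 1 at level 1, and that $Q$ has cost $\gamma_s$ at level $s$ for $s=1,\dots,h$. Using $Q$ at level $h-t$ in the $t$th term of (3), we find that
$$P^h\text{ has cost }1+\gamma_1+\dots+\gamma_h\text{ at level }h.\tag{4}$$
We apply this twice, first to get from $P_2$ to $P_1$, and then to get from $P_1$ to $P_0$.

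*Input:* An integer $L\ge1$.

*Output:* A scheme for matrices of size $n_L=2^{(8L+1)L^2}$ with cost $(L+1)^2$ at level $L$.

1. For $h=1,\dots,L$, decompose $P_2$ at level $h$ as in Lemma 4.
2. For $h=1,\dots,L$, decompose $P_1^h$ at level $h$ by (3), with $P=P_1$ and $Q=P_2$. Take the Kronecker product with $P_1^{L-h}$, written as a sum of monomials, to obtain a decomposition of $P_1^L$ at level $h$.
3. Decompose $(P_0^L)^L$ at level $L$ by (3), with $P=P_0^L$ and $Q=P_1^L$, and return the result.

By Lemma 3, the assumption on $M$ holds in steps 2 and 3. According to (4), step 2 gives $P_1^L$ the cost $1+2h$ at level $h$. Step 3 therefore yields the cost
$$1+\sum_{h=1}^L(1+2h)=(L+1)^2.$$
Since $(P_0^L)^L$ is matrix multiplication of size $|X|^{L^2}=n_L$, the output is as specified.

Other sizes are handled by padding. Suppose that matrix multiplication of size $n_0$ has cost $\gamma$ at level $h$, and let $n\ge n_0$. The Kronecker product with a classical scheme gives the same cost and level for the size $n_0\lceil n/n_0\rceil\le2n$. Setting the superfluous variables to zero, we obtain cost $8\gamma$ at level $h$ for size $n$.

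*Proof of Theorem 1(b).* Let $L$ be the smallest positive integer with $2^L\ge8\lambda(L+1)^2$. Then $2^L<16\lambda L^2$ and $L=O(\log\lambda)$. For $n\ge n_L$, we get a scheme with
$$r\le8(L+1)^22^{-L}n^3\le n^3/\lambda,\qquad W\le8(L+1)^22^Ln^3\le128\,\lambda(L+1)^4n^3.$$
As $\log n_L=O((\log\lambda)^3)$, the claim follows. ∎

*Proof of Theorem 2.* Fix $L$ so large that $\mu=2^L/(L+1)^2$ satisfies $\mu\ge2$ and $(L+1)^4\le\mu^\varepsilon$. Let $m$ be the smallest integer with $\mu^m\ge8\lambda$. Then $m\le4+\log\lambda\le5\log\lambda$. With $\delta=1/(5\log n_L)$, the assumption $\lambda\le n^\delta$ gives $n_L^m\le n$.

Take the $m$th Kronecker power of the scheme above and pad it to size $n$. The result has $r\le8\mu^{-m}n^3\le n^3/\lambda$ and
$$W\le8\bigl(\mu(L+1)^4\bigr)^mn^3\le8\mu^{m(1+\varepsilon)}n^3\le8(8\mu\lambda)^{1+\varepsilon}n^3.\qquad∎$$

## 5. Counting Flat Summands

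We now turn to the lower bound. From here on, the coefficients belong to an arbitrary field, and we regard $I,J,K$ as disjoint sets, possibly of different sizes.

Call a summand $ABC$ *$J$-flat* if there is an index $j$ with $A=A_{*j}$ and $B=B_{j*}$. Likewise, it is *$K$-flat* if $B=B_{*k}$ and $C=C_{k*}$ for some $k$, and *$I$-flat* if $C=C_{*i}$ and $A=A_{i*}$ for some $i$. It is *flat* if it has at least one of these properties. In each case, the remaining factor is arbitrary.

**Lemma 5.** *If $T$ is a sum of $r$ flat summands, then $|I||J||K|\le4r$.*

*Proof.* Assign each summand to one direction in which it is flat. This gives $T=T_I+T_J+T_K$ and $r=r_I+r_J+r_K$. All terms of $T_J$ are $J$-matched, and similarly for $T_K$ and $T_I$. A term of type 1 can thus occur in only one of the three parts, where nothing could cancel it. Hence
$$\text{none of }T_I,\ T_J,\ T_K\text{ contains a term of type 1.}\tag{5}$$

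Let $F_J(i,j,k)$ be the coefficient of $a_{i,j}b_{j,k}$ in $T_J$. It is a linear form in the $c$'s. Similarly, let $F_K(i,j,k)$ be the coefficient of $b_{j,k}c_{k,i}$ in $T_K$, and let $F_I(i,j,k)$ be the coefficient of $c_{k,i}a_{i,j}$ in $T_I$.

Give every element of $I\cup J\cup K$ a sign, independently and uniformly at random. For a triple $(i,j,k)$, let $I^+$ consist of $i$ and all positive elements of $I$, and let $I^-$ consist of $i$ and all negative elements. Thus $I^+\cap I^-=\{i\}$. Define $J^\pm$ and $K^\pm$ in the same way, using $j$ and $k$. Call the triple

- *$J$-free* if $F_J(i,j,k)$ is not in the span of the $F_J(x,j,z)$ with $(x,z)\in(I^+\times K^-)\setminus\{(i,k)\}$,
- *$K$-free* if $F_K(i,j,k)$ is not in the span of the $F_K(x,y,k)$ with $(y,x)\in(J^+\times I^-)\setminus\{(j,i)\}$,
- *$I$-free* if $F_I(i,j,k)$ is not in the span of the $F_I(i,y,z)$ with $(z,y)\in(K^+\times J^-)\setminus\{(k,j)\}$.

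*Free triples are rare.* Fix the signs and an index $j$, and consider the family of all forms $F_J(i,j,k)$ with $i$ positive and $k$ negative. A member that belongs to a $J$-free triple is not in the span of the other members. Such members are therefore linearly independent. They lie in the span of the third factors of those summands of $T_J$ that are flat with index $j$. Summing over $j$, we see that there are at most $r_J$ triples that are $J$-free and have $i$ positive and $k$ negative.

Whether $(i,j,k)$ is $J$-free does not depend on the signs of $i$ and $k$. So the expected number of $J$-free triples is at most $4r_J$. The same argument applies to $K$ and $I$. It now suffices to show that for every choice of signs, every triple is free in at least one direction.

*Every triple is free.* Suppose that $(i,j,k)$ is free in no direction. Then there are relations
$$\sum_{x\in I^+,\,z\in K^-}\alpha_{x,z}F_J(x,j,z)=0,\qquad
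\sum_{y\in J^+,\,x'\in I^-}\beta_{y,x'}F_K(x',y,k)=0\tag{6}$$
with $\alpha_{i,k}=\beta_{j,i}=1$, and there is a third such relation for $F_I$.

Extract the coefficient of $c_{k,i}$ from the first relation. By (5), the pairs with $x\ne i$ and $z\ne k$ contribute nothing, so we get
$$d_J+e_J^++e_J^-=0.$$
Here $d_J$ is the coefficient of $a_{i,j}b_{j,k}c_{k,i}$ in $T_J$, the number $e_J^+$ is the contribution of the pairs $(x,k)$ with $x\in I^+\setminus\{i\}$, and $e_J^-$ is the contribution of the pairs $(i,z)$ with $z\in K^-\setminus\{k\}$. Shifting these definitions cyclically, the other two relations give
$$d_K+e_K^++e_K^-=0,\qquad d_I+e_I^++e_I^-=0.$$

We claim that $e_J^++e_K^-=0$. For $x\neq x'$, let $\eta(x,x')$ be the coefficient of $a_{x,j}b_{j,k}c_{k,x'}$ in $T_J$. This term occurs neither in $T$ nor in $T_I$, so its coefficient in $T_K$ is $-\eta(x,x')$. With the convention $\eta(i,i)=0$, we have
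$$e_J^+=\sum_{x\in I^+}\alpha_{x,k}\,\eta(x,i),\qquad e_K^-=-\sum_{x'\in I^-}\eta(i,x')\,\beta_{j,x'}.$$
Now extract the coefficient of $c_{k,x'}$ from the first relation in (6), and the coefficient of $a_{x,j}$ from the second. Using (5) and $I^+\cap I^-=\{i\}$, we obtain
$$\sum_{x\in I^+}\alpha_{x,k}\,\eta(x,x')=0\quad\text{for }x'\in I^-\setminus\{i\},$$
$$\sum_{x'\in I^-}\eta(x,x')\,\beta_{j,x'}=0\quad\text{for }x\in I^+\setminus\{i\}.$$
The double sum $\sum_{x\in I^+}\sum_{x'\in I^-}\alpha_{x,k}\,\eta(x,x')\,\beta_{j,x'}$ equals $e_J^+$ by the first of these identities, and it equals $-e_K^-$ by the second. This proves the claim.

By cyclic symmetry, we also have $e_K^++e_I^-=0$ and $e_I^++e_J^-=0$. Adding the equations for $d_J$, $d_K$ and $d_I$ now yields $d_I+d_J+d_K=0$. But this sum is the coefficient of $a_{i,j}b_{j,k}c_{k,i}$ in $T$, which is 1. ∎

## 6. Flattening a Summand

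Let $\pi$ be the linear map that deletes all terms of type 0 from a trilinear form. It fixes $T$ and every flat summand. For a summand $S$, let $f(S)$ be the smallest number of flat summands whose sum is $\pi(S)$. This number is finite, because a single term of positive type is flat. If a summand is split into several summands, then $f$ is subadditive, because $\pi$ is linear.

Applying $\pi$ to an arbitrary scheme and using Lemma 5, we get
$$|I||J||K|\le4\sum_Sf(S).\tag{7}$$
We first bound $f(S)$ in terms of the weight.

**Lemma 6.** *Every summand satisfies $f(S)\le7\sqrt{w(S)}$.*

*Proof.* Let $S=ABC\ne0$. By inclusion and exclusion,
$$\pi(S)=S_I+S_J+S_K-S_{IJ}-S_{JK}-S_{KI}+S_{IJK},$$
where each part consists of the terms of $S$ that are matched in all the indicated directions. We show that each part is a sum of at most $\sqrt{w(S)}$ flat summands.

The sum $S_J=\sum_jA_{*j}B_{j*}C$ has at most $\min(|A|,|B|)\le\sqrt{w(S)}$ nonzero summands. Writing $B_{jk}$ for the part of $B$ that involves $b_{j,k}$, the sum $S_{JK}=\sum_{j,k}A_{*j}B_{jk}C_{k*}$ has at most $\min(|B|,|A||C|)\le\sqrt{w(S)}$ nonzero summands. The part $S_{IJK}$ is covered by (1), and the remaining parts follow by symmetry. ∎

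A heavy summand may be almost flat, and then this bound is too weak. In fact, only the terms of type 0 have to be paid for. Let $z(S)$ be their number.

**Lemma 7.** *Every summand satisfies $f(S)\le50\bigl(1+\sqrt{z(S)}\bigr)$.*

*Proof.* Let $S=ABC\neq0$ and $z=z(S)$. We will split $S$ by partitioning the variables of its factors. Every piece obtained in this way has at most $z$ terms of type 0.

*Reducing a factor to one row and one column.* Choose a row and a column whose union contains as many variables of $A$ as possible. Write $A=A^\times+A^\circ$, where $A^\times$ is the part inside this union.

Let $m$ be the number of pairs of a variable $b_{j',k}$ of $B$ and a variable $c_{k',i'}$ of $C$ with $k\ne k'$. For each such pair, at least $|A^\circ|$ variables of $A$ lie outside row $i'$ and column $j'$. Each of them completes the pair to a term of type 0. Hence $|A^\circ|\,m\le z$.

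Choose $k_0$ such that $|B_{*k_0}|$ is maximal. The number of pairs with $k=k'\neq k_0$ is
$$\sum_{k\ne k_0}|B_{*k}||C_{k*}|\le|B_{*k_0}|\sum_{k\ne k_0}|C_{k*}|\le m.$$
So in the decomposition
$$A^\circ BC=A^\circ B_{*k_0}C_{k_0*}+A^\circ B_{*k_0}(C-C_{k_0*})+A^\circ(B-B_{*k_0})C,$$
the weights $w_1,w_2$ of the last two summands satisfy $w_1+w_2\le2|A^\circ|m\le2z$. The first summand is flat. By Lemma 6,
$$f(A^\circ BC)\le1+7(\sqrt{w_1}+\sqrt{w_2})\le1+14\sqrt z.$$

Apply the same argument, shifted cyclically, to the second factor of $A^\times BC$, and then to the third factor of $A^\times B^\times C$. This gives
$$f(S)\le3+42\sqrt z+f(A^\times B^\times C^\times).$$
The summand $A^\times B^\times C^\times$ splits into at most eight pieces in which every factor lies in a single row or a single column.

*Treating the eight pieces.* Let $A'B'C'$ be one of them. If $A'$ lies in column $j$, we can split off the flat summand $A'B'_{j*}C'$, and the remaining summand $A'(B'-B'_{j*})C'$ has no $J$-matched terms. If $A'$ lies in a row, we can remove the $I$-matched terms in the same way. Thus $A'$ lets us remove the matches in direction $I$ or $J$. Likewise, $B'$ lets us remove those in direction $J$ or $K$, and $C'$ those in direction $K$ or $I$.

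No direction is common to all three lists, and the factors only shrink in the process. So by splitting off two flat summands, we can remove the matches in two different directions.

In the remaining summand $A''B''C''$, matches can occur in only one direction, say $I$. Its image under $\pi$ is $\sum_iA''_{i*}B''C''_{*i}$. Suppose that $p$ of these flat summands are nonzero. Every ordered pair of distinct indices among these $p$ gives rise to a term of type 0, so $p(p-1)\le z$ and $p\le1+\sqrt z$. Therefore $f(A'B'C')\le3+\sqrt z$.

Altogether, $f(S)\le3+42\sqrt z+8(3+\sqrt z)=27+50\sqrt z$. ∎

## 7. Restricting at Random

Consider any scheme for $n\times n$-matrices with $r$ multiplications and weight $W$. We apply (7) to its restrictions to random submatrices of many different shapes. Each shape gives the same left hand side on average, but a given summand can make a large contribution for only a few shapes.

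**Lemma 8.** *For every integer $L\ge0$,*
$$(L+1)^2n^3\le3\cdot10^5\,\bigl(2^Lr+2^{-L}W\bigr).$$

*Proof.* Let $s=(s_1,s_2,s_3)$ be a triple of nonnegative integers with sum $L$. Keep each element of $I$, $J$ and $K$ with probability $2^{-s_1}$, $2^{-s_2}$ and $2^{-s_3}$, respectively, all independently. Set every variable with a discarded index to zero. Each summand $S=ABC$ becomes a summand $S'$, and the $S'$ add up to matrix multiplication on the remaining index sets. Taking expectations in (7) gives
$$2^{-L}n^3\le4\sum_S\mathbb E\,f(S').\tag{8}$$

Fix $S$, and write $\rho=\rho(S)=4^{-L}w(S)$ and $p_s=\Pr[S'\ne0]$. A term of type 0 involves two distinct indices from each of $I,J,K$, so it survives with probability $4^{-L}$. Hence $\mathbb E\,z(S')\le\rho$. Since $f(0)=0$, Lemma 7 and Cauchy–Schwarz give
$$\mathbb E\,f(S')\le50\bigl(p_s+\sqrt{p_s\,\rho}\bigr)\le50\sqrt{p_s}\,(1+\sqrt\rho).\tag{9}$$

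The expected numbers of surviving variables of $B$, $C$ and $A$ are
$$x_1=2^{s_1-L}|B|,\qquad x_2=2^{s_2-L}|C|,\qquad x_3=2^{s_3-L}|A|.$$
We have $p_s\le\min(x_1,x_2,x_3)$ and $x_1x_2x_3=\rho$. For each $s$, there is thus an integer $m\ge0$ with
$$2^{-m-1}\rho^{1/3}<\min(x_1,x_2,x_3)\le2^{-m}\rho^{1/3}.$$
All three numbers then lie strictly between $2^{-(m+1)}\rho^{1/3}$ and $2^{2(m+1)}\rho^{1/3}$. For a given $m$, this leaves at most $3(m+1)$ values for each of $s_1$ and $s_2$, and these determine $s_3$. Consequently,
$$\sum_s\sqrt{p_s}\le9\rho^{1/6}\sum_{m\ge0}(m+1)^22^{-m/2}\le612\,\rho^{1/6}.\tag{10}$$
The constant here does not depend on the number of triples $s$.

By the weighted inequality of arithmetic and geometric means,
$$\rho^{1/6}(1+\sqrt\rho)\le\frac{5+\rho}6+\frac{1+2\rho}3\le\frac76(1+\rho).$$
Now sum (8) over all $\binom{L+2}2\ge\frac12(L+1)^2$ triples $s$. With (9) and (10), we get
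$$\tfrac12(L+1)^2\,2^{-L}n^3\le4\cdot50\cdot612\cdot\tfrac76\sum_S\bigl(1+\rho(S)\bigr)=142\,800\,\bigl(r+4^{-L}W\bigr).$$
Multiplying by $2^{L+1}$ completes the proof. ∎

*Proof of Theorem 1(a).* Suppose that $r\le n^3/\lambda$. By (2), we have $\sqrt{W/r}\ge n^3/r\ge\lambda$. Choose $L=\lfloor\log\sqrt{W/r}\rfloor$. Then $L+1>\log\lambda$ and $2^Lr+2^{-L}W\le3\sqrt{rW}$. Lemma 8 yields $(\log\lambda)^2n^3\le10^6\sqrt{rW}$, and therefore
$$W\ge10^{-12}(\log\lambda)^4\,\frac{n^6}{r}\ge10^{-12}\,\lambda(\log\lambda)^4n^3.\qquad∎$$

## 8. Concluding Remarks

In the range of Theorem 1(b), the weight of our schemes cannot be improved by more than a constant factor at the given speed-up. This remains true if we apply symmetries, allow arbitrary coefficients, or work over $\mathbb Z_2$ and give up liftability. It even remains true if we drop the Brent equations of type 0, which are the vast majority for large $n$, because the proof of the lower bound never uses them.

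We have not tried to optimize the constants. As they stand, our results give no new information about the smallest weight of a $3\times3$ scheme with 23 multiplications, and the matrices in Section 4 are far too large for practical use.

It also remains open how large $n$ must be for the weight $O(\lambda(\log\lambda)^4n^3)$ to be attainable. Our construction needs $\log n$ of order $(\log\lambda)^3$, and in Theorem 2 our choice of $\delta$ tends to zero with $\varepsilon$. We do not know whether there is a fixed $\delta>0$ for which $n^{3-\delta}$ multiplications are possible with weight $n^{3+\delta+o(1)}$.
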